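\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\EXPTIME}{\textsc{Exptime}}
\newcommand{\HAck}{\mathbf{F}_{\omega^\omega}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Prop}{\mathcal{P}}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Bu}{\mathcal{B}}
\newcommand{\Gd}{\mathcal{G}}
\newcommand{\MSO}{\textsf{MSO}}
\newcommand{\VPA}{\textsf{VPA}}
\newcommand{\VPTA}{\textsf{VPTA}}
\newcommand{\ECNA}{\textsf{ECNA}}
\newcommand{\CARET}{\textsf{CaRet}}
\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\MTL}{\textsf{MTL}}
\newcommand{\NMTL}{\textsf{NMTL}}
\newcommand{\GNTL}{\textsf{GNTL}}
\newcommand{\ECNTL}{\textsf{EC\_NTL}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\intA}{\mathit{int}}
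\newcommand{\Ug}{\mathsf{U}^{\mathsf g}}
\newcommand{\Ua}{\mathsf{U}^{\mathsf a}}
\newcommand{\Sg}{\mathsf{S}^{\mathsf g}}
\newcommand{\Sa}{\mathsf{S}^{\mathsf a}}
\newcommand{\Sc}{\mathsf{S}^{\mathsf c}}
\newcommand{\md}[1]{\langle #1\rangle}
\newcommand{\In}{\mathit{in}}
\newcommand{\Out}{\mathit{out}}
\newcommand{\Sum}{\mathit{sum}}
\newcommand{\fr}{\mathrm{fr}}

\title{Punctuality and MSO-Definable Modalities\\ in Timed Context-Free Temporal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear temporal logics for real-time recursive programs in the pointwise semantics. Bozzelli, Murano and Peron proved that satisfiability of Event-Clock Nested Temporal Logic (\ECNTL), and model checking of Visibly Pushdown Timed Automata (\VPTA) against it, are \EXPTIME-complete. We strengthen their theorem in two ways. First, the \EXPTIME\ upper bound holds for every fixed finite set of \MSO-definable modalities with event-clock or one-sided time constraints, and a formula $\varphi$ translates into a \VPTA\ with $2^{O(|\varphi|)}$ states instead of $2^{O(|\varphi|^3)}$. Decidability persists with arbitrary non-punctual intervals. Second, we determine exactly which of the five modalities of Nested Metric Temporal Logic (\NMTL) may also carry \emph{punctual} intervals $[c,c]$, $c\ge1$. Over finite timed words, the two problems are decidable if and only if punctual intervals are confined to the caller modality and at most one of the two abstract modalities. Each of these cases that allows some punctual modality is $\HAck$-complete. Over infinite timed words, allowing punctual intervals on any one modality makes both problems undecidable.
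\end{abstract}

\section{Introduction}

Requirements on recursive programs often refer to the call stack, or to the steps of one procedure activation with the nested calls skipped. The logic \CARET~\cite{AEM04} expresses such requirements by evaluating temporal operators along \emph{caller paths} and \emph{abstract paths}, as well as along the \emph{global} sequence of events. Its algorithms rest on \emph{Visibly Pushdown Automata} (\VPA), which have the expressive power of monadic second-order logic (\MSO) with a predicate matching calls to returns~\cite{AM04}.

\medskip
\noindent\textbf{Real-time logics for recursive programs.}
Adding the clocks of timed automata~\cite{AD94} to \VPA\ gives \emph{Visibly Pushdown Timed Automata} (\VPTA). Their emptiness problem is decidable~\cite{BER94,AAS12}, but universality is undecidable even with one clock and one counter~\cite{Quaas15}. Work on specification formalisms has therefore concentrated on event clocks~\cite{BDKPT16,BMP18a}. Bozzelli, Murano and Peron~\cite{BMP18} (see also~\cite{BMP22}) introduced \emph{Event-Clock Nested Temporal Logic} (\ECNTL). Their main result~\cite[Theorem~4]{BMP18} translates a formula $\varphi$ into a \VPTA\ with $2^{O(|\varphi|^3)}$ states and shows that satisfiability and model checking of \VPTA\ are \EXPTIME-complete.

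They also introduced \emph{Nested Metric Temporal Logic} (\NMTL). It has five interval-constrained modalities: global until and since ($\Ug,\Sg$), abstract until and since ($\Ua,\Sa$), and caller since ($\Sc$). With one-sided intervals it is equivalent to \ECNTL. With arbitrary intervals, already its future fragment is undecidable over finite words. The fragments in between were left unclassified.

\medskip
\noindent\textbf{Punctuality and definable modalities.}
More is known when either the stack or time is absent. Metric Temporal Logic (\MTL) without punctual intervals is decidable~\cite{AFH96}, also in the presence of automata modalities~\cite{Wilke94}. With punctual intervals, future \MTL\ is decidable over finite words~\cite{OW07} and undecidable over infinite words~\cite{OW06}. Over finite words, punctuality in one time direction can be combined with non-punctual modalities in the other~\cite{MKP14}. In the untimed setting, Gastin and Kuske~\cite{GK03} gave a uniform treatment of temporal logics with finitely many \MSO-definable modalities, and Bollig et al.~\cite{BCGZ14} obtained \EXPTIME\ bounds for such logics over recursive programs.

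\medskip
\noindent\textbf{Our contribution.}
We consider modalities which assert that some position, related to the current one by an \MSO\ formula (the \emph{guard}), lies at a time distance in a given interval. All modalities of \ECNTL\ and \NMTL\ have this form. We prove three results, summarized in Table~\ref{tab:results}.

Theorem~\ref{thm:translation} extends the \EXPTIME\ bound of~\cite{BMP18} to every fixed finite set of guards with one-sided or event-clock constraints. It also lowers the number of states to $2^{O(|\varphi|)}$, which is optimal. With one more exponential, the construction handles all non-punctual intervals.

Theorem~\ref{thm:scoped} goes beyond what \VPTA\ can express. Over finite words, decidability is retained when punctual intervals are allowed on all \emph{left-scoped} guards, or on all \emph{right-scoped} guards. The guard of $\Ua$ is left-scoped, that of $\Sa$ is right-scoped, and that of $\Sc$ is both. In particular, the future modality $\Ua$ and the past modality $\Sc$ may both be punctual. They may be negated and nested freely, together with arbitrary non-punctual modalities.

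Theorem~\ref{thm:classification} shows that no further set of \NMTL\ modalities can be made punctual. Let $\NMTL[M]$ be the fragment in which only the modalities in $M$ may carry punctual intervals. We settle decidability for all $32$ sets $M$, over finite and over infinite words. For the decidable cases with $M\neq\emptyset$ we obtain completeness for the hyper-Ackermannian class $\HAck$.

\begin{table}[tb]
\centering
\caption{Satisfiability and visibly model checking.}\label{tab:results}
\smallskip
\small
\begin{tabular}{lll}
\hline
Logic & Finite words & Infinite words\\
\hline
\ECNTL\ \cite{BMP18} & \EXPTIME-complete & \EXPTIME-complete\\
Fixed guards, one-sided intervals & in \EXPTIME & in \EXPTIME\\
Fixed guards, non-punctual intervals & in 2\EXPTIME & in 2\EXPTIME\\
$\NMTL[M]$, $\emptyset\ne M\subseteq\{\Ua,\Sc\}$ & $\HAck$-complete & undecidable\\
$\NMTL[M]$, $\emptyset\ne M\subseteq\{\Sa,\Sc\}$ & $\HAck$-complete & undecidable\\
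$\NMTL[M]$, any other $M\neq\emptyset$ & undecidable & undecidable\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

Let $\Prop$ be a finite set of propositions that includes $\call$, $\ret$ and $\intA$. The alphabet $\Sigma_\Prop$ consists of the subsets of $\Prop$ containing exactly one of these three. Accordingly, a position of a word is a \emph{call}, a \emph{return} or \emph{internal}. A \emph{timed word} $w=(\sigma,\tau)$ consists of a nonempty finite or infinite word $\sigma=\sigma_0\sigma_1\ldots$ over $\Sigma_\Prop$ and real timestamps $0\le\tau_0\le\tau_1\le\cdots$. If $\sigma$ is infinite, the timestamps must be unbounded (\emph{divergence}). The \emph{distance} of positions $i$ and $j$ is $|\tau_j-\tau_i|$. We write $\fr(t)=t-\lfloor t\rfloor$.

Time intervals are nonempty and have endpoints in $\Nat\cup\{\infty\}$. An interval is \emph{one-sided} if it is $\{t\ge0\mid t\sim c\}$ for some $c\in\Nat$ and ${\sim}\in\{<,\le,>,\ge\}$. It is \emph{punctual} if it is $[c,c]$ with $c\ge1$. Thus $[0,0]$ counts as one-sided. Every other interval has endpoints $a<b<\infty$.

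\medskip
\noindent\textbf{Matching, abstract paths, and caller paths.}
Calls and returns are matched like opening and closing parentheses. Matching pairs do not cross, no unmatched call or return lies inside a matching pair, and unmatched returns precede all unmatched calls.

A call $u$ \emph{encloses} $i$ if $u<i$ and $u$ is either unmatched or matched with a return after $i$. The \emph{caller} of $i$ is the last call enclosing $i$, if any. The \emph{caller path} of $i$ consists of $i$ and all calls enclosing it. The \emph{abstract successor} of a call is its matching return, if any. For any other position $i$ it is $i+1$, provided that $i+1$ exists and is not a return. The \emph{abstract path} of $i$ is the maximal chain of abstract successors through $i$. All its positions have the same caller. The \emph{global path} consists of all positions.

A \emph{segment} is a nonempty finite set $D=[l,r]$ of consecutive positions, and $\sigma[D]$ is the corresponding factor. A segment is \emph{closed} if it contains both ends or neither end of each matching pair.

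\medskip
\noindent\textbf{Bad sequences.}
A sequence of finite words $v_0,v_1,\ldots$ is \emph{bad} if there are no $k<k'$ such that $v_k$ is a scattered subword of $v_{k'}$. Let $F_{\omega^\omega}$ be the function at level $\omega^\omega$ of the fast-growing hierarchy. The class $\HAck$ consists of the problems solvable in time $F_{\omega^\omega}(e(n))$ for some primitive recursive $e$. Allowing time elementary in this bound gives the same class~\cite{Schmitz16}. We use the length function theorem for Higman's lemma in the following form.

\begin{proposition}[\cite{SS11,Schmitz16}]\label{prop:length}
There is a primitive recursive function $e$ such that every bad sequence $v_0,v_1,\ldots$ over a $p$-letter alphabet, with $|v_k|<2^k n$ for all $k$, has length at most $F_{\omega^\omega}(e(p+n))$.
\end{proposition}

\section{Visibly pushdown timed automata}

This section recalls the automata we use and two known results about them.

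\begin{definition}
A \VPTA\ has finite sets of states, initial states, accepting states, stack symbols, clocks and transitions. A transition specifies a source state, a letter, a target state, a conjunction of constraints $z\sim c$ with $z$ a clock and $c\in\Nat$, and a set of clocks to reset. A transition on a call also specifies a stack symbol. A transition on a return specifies a stack symbol or the bottom marker. A \VPA\ is a \VPTA\ without clocks.
\end{definition}

A \emph{run} labels each position with a transition on its letter, subject to three conditions.
\begin{itemize}
\item \emph{States.} The first source state is initial, and each target state is the next source state.
\item \emph{Stack.} The two ends of a matching pair use the same stack symbol, and unmatched returns use the bottom marker.
\item \emph{Clocks.} The constraint at each position $i$ holds. Here the value of $z$ is $\tau_i$ minus the time of the last reset of $z$ at a position before $i$. This time is $0$ if there is no such reset.
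\end{itemize}
A finite run is accepting if it ends in an accepting state. An infinite run is accepting if it visits accepting states infinitely often. Unless we say otherwise, each construction can be carried out for finite words and for infinite words.

\VPTA\ are closed under projecting away propositions other than $\call,\ret,\intA$. They are closed under intersection by the product construction, with an extra factor $n$ in the number of states when $n$ B\"uchi conditions are combined.

\MSO\ formulas are evaluated on the untimed word. They may use the order, the matching relation and the propositions. Free variables are treated as additional propositions.

\begin{proposition}[\cite{AM04}]\label{prop:mso}
Over finite words and over infinite words, \MSO\ and \VPA\ define the same languages. The translations are primitive recursive.
\end{proposition}

\begin{proposition}[{\cite{BER94,AAS12}; see \cite[proof of Theorem~4]{BMP18}}]\label{prop:empty}
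Emptiness of a \VPTA\ $\Au$ with $m$ clocks and constants at most $K$, over finite or infinite timed words, is decidable in time $|\Au|^{O(1)}\cdot2^{O(m\log(Km+m+2))}$.
\end{proposition}

\section{The Guarded Nested Temporal Logic}

A \emph{guard} is an \MSO\ formula $\gamma(x,y,X_1,\dots,X_k)$ whose only propositions are $\call,\ret,\intA$. For a set $\Gd$ of guards, the formulas of the \emph{Guarded Nested Temporal Logic} $\GNTL(\Gd)$ are
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\md{\gamma}_I(\varphi_1,\dots,\varphi_k),
\]
where $p\in\Prop$, $\gamma\in\Gd$ and $I$ is an interval. Let $[\varphi]$ be the set of positions of $w=(\sigma,\tau)$ where $\varphi$ holds. The semantics of a modality is
\[
(w,i)\models\md{\gamma}_I(\varphi_1,\dots,\varphi_k)\iff
\exists j:\ \sigma\models\gamma(i,j,[\varphi_1],\dots,[\varphi_k])\text{ and }|\tau_j-\tau_i|\in I .
\]
The word $w$ is a \emph{model} of $\varphi$ if $(w,0)\models\varphi$. We write $|\varphi|$ for the number of distinct subformulas. Constants are given in binary. A formula is \emph{one-sided} if all its intervals are, and \emph{non-punctual} if none of them is punctual. We study two problems, each over finite and over infinite words.
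\begin{itemize}
\item \emph{Satisfiability:} does $\varphi$ have a model?
\item \emph{Visibly model checking:} is every word accepted by a given \VPTA\ a model of $\varphi$?
\end{itemize}

The logic \NMTL\ is given by five guards. For $d\in\{\mathsf g,\mathsf a\}$, the guard of $\varphi_1\,\mathsf U^d_I\,\varphi_2$ says that $y>x$ lies on the global or abstract path of $x$, respectively, that $y\in X_2$, and that the positions of this path strictly between $x$ and $y$ are in $X_1$. For $d\in\{\mathsf g,\mathsf a,\mathsf c\}$, the guard of $\varphi_1\,\mathsf S^d_I\,\varphi_2$ says the same with $y<x$, where $\mathsf c$ refers to the caller path. We use $\Box$, $\Diamond$ and $\bigcirc$ for the untimed global operators of \LTL.

Call a guard \emph{functional} if it always relates $x$ to at most one $y$. Modalities with functional guards are the \emph{event-clock modalities}. They satisfy $\md\gamma_{I\cap J}(\bar\varphi)\equiv\md\gamma_I(\bar\varphi)\wedge\md\gamma_J(\bar\varphi)$, so any interval on them can be replaced by one-sided ones. The logic \ECNTL\ consists of the untimed \CARET\ modalities and five event-clock modalities. These constrain the distance to the next or previous $X_1$-position on the global or abstract path, or to the previous one on the caller path. Hence \ECNTL\ embeds, with linear growth, into the one-sided fragment of $\GNTL(\Gd_{\rm EC})$ for a fixed finite set $\Gd_{\rm EC}$.

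For example, the formula
\[
\Box(\mathit{req}\to\top\,\Ua_{[3,3]}\,\mathit{ack})\ \wedge\ \Box(\mathit{timeout}\to\top\,\Sc_{[5,5]}\,p_B)
\]
says that each request is acknowledged exactly three time units later in the same procedure activation, and that each timeout occurs exactly five time units after a call to $B$ which is still on the stack. Over finite words it is covered by Theorem~\ref{thm:scoped}.

\medskip
\noindent\textbf{Expressiveness results.}
General guards and punctual intervals both add expressive power.

\begin{proposition}\label{prop:expr}
(1) For some finite $\Gd\supseteq\Gd_{\rm EC}$, the one-sided fragment of $\GNTL(\Gd)$ is strictly more expressive than \ECNTL.
(2) No \VPTA\ accepts exactly the finite models of $\Box\intA\wedge\Box(p\to\top\,\Ua_{[1,1]}\top)$.
\end{proposition}

\begin{proof}
(1) An event-clock nested automaton (\ECNA)~\cite{BMP18a} is a \VPA\ that also reads the truth values of finitely many event-clock constraints, each of which is expressible in \ECNTL. By Proposition~\ref{prop:mso}, acceptance is an \MSO\ property $\theta(\bar X)$ of these truth values and the propositions. So it is expressed by the modality $\md{x=y\wedge\theta}_{[0,\infty)}$. Some \ECNA\ language is not definable in \ECNTL~\cite[Theorem~1]{BMP18}.

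(2) This is the usual perturbation argument. Suppose the automaton has $m$ clocks. Take $m+1$ internal $p$-events at distinct times in $(0,1)$, and for each an internal event without $p$ exactly one unit later. In an accepting run, after the first $m+1$ events, the time $t$ of some $p$-event is not the last reset time of any clock. Then no clock has an integer value at the event at $t+1$, and no clock last reset there has an integer value at a later event. Moving this event slightly preserves the run and falsifies the formula.
\end{proof}

\subsection{Decision procedures for non-punctual formulas}\label{sec:np}

As in~\cite{GK03,BCGZ14}, we build one automaton per subformula and take the product. The difficulty is that a guard can leave unboundedly many time constraints pending at once. For an upper bound only the outermost constraints matter, and for a lower bound only the innermost ones. This observation was used for constraints between a push and its pop in~\cite{CL15}; see also~\cite{BMP18a}. Our first lemma shows that, for every \MSO-definable family of constraints, it leaves only boundedly many pending.

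A pair $(i,j)$ \emph{contains} $(i',j')$ if $i\le i'$ and $j'\le j$. An \emph{antichain} is a set of pairs $(i,j)$ with $i<j$, none of which contains another.

\begin{lemma}\label{lem:overlap}
For every \MSO\ formula $\theta(x,y,\bar X)$ one can compute a number $N$ with the following property. If, in some word and for some value of $\bar X$, the pairs satisfying $\theta$ form an antichain $R$, then for every position $h$ at most $N$ pairs $(i,j)\in R$ satisfy $i\le h<j$.
\end{lemma}

\begin{proof}
Let $\Bu$ be a \VPA\ for $\theta$ with $q$ states, and put $N=2q^2+1$. Suppose that $n=2q^2+2$ pairs $(i_t,j_t)\in R$ satisfy $i_t\le h<j_t$. As $R$ is an antichain, they can be numbered so that
\[
i_1<\dots<i_n\le h<j_1<\dots<j_n .
\]
Put $s=q^2+2$. We find a closed segment $D$ that separates the left ends from the right ends of $q^2+1$ of these pairs.

Suppose first that some matching pair $(u,v)$ has $i_s\le u\le h$ and $v\ge j_s$. Then $D=[u,v]$ is closed. For each $t<s$ it contains $j_t$ and not $i_t$.

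Otherwise, let $D$ be the union of $[i_s,h]$ and all segments $[u,v]$ such that $(u,v)$ is a matching pair with an end in $[i_s,h]$. This is a segment. It is closed, since each $[u,v]$ is closed and the partners of all positions of $[i_s,h]$ have been included. By assumption it ends before $j_s$. So for each $t\ge s$ it contains $i_t$ and not $j_t$.

For each of these $q^2+1$ indices $t$, fix an accepting run of $\Bu$ on the word marked with $x=i_t$ and $y=j_t$. Two runs, with indices $t<t'$, have the same state before $D$ and the same state after $D$. Since $D$ is finite and closed, using either run inside $D$ and the other outside gives an accepting run. One of the two choices reads the marking $x=i_t$, $y=j_{t'}$. So $(i_t,j_{t'})\in R$. This pair properly contains $(i_t,j_t)$, a contradiction.
\end{proof}

A property of timed words with a parameter $c\in\Nat$ is \emph{uniform} if one \VPTA, whose only constant is the symbol $c$, accepts it for every value of $c$. \MSO\ properties are uniform. Uniform properties are closed under conjunction and under existential quantification over sets of positions. All uniformity claims below are effective.

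\begin{lemma}\label{lem:universal}
For every \MSO\ formula $\theta(x,y,\bar X)$ and every ${\sim}\in\{<,\le,>,\ge\}$, the following property is uniform: $|\tau_j-\tau_i|\sim c$ for all pairs $(i,j)$ satisfying $\theta$.
\end{lemma}

\begin{proof}
First suppose that $\theta$ always implies $x\ne y$. Let $R$ be the set of pairs $i<j$ such that $(i,j)$ or $(j,i)$ satisfies $\theta$.

If $\sim$ is $>$ or $\ge$, it suffices to check the pairs of $R$ that are minimal under containment. If $\sim$ is $<$ or $\le$ and the property holds, then by divergence each pair of $R$ is contained in only finitely many others, hence in a maximal one. We add the \MSO\ requirement that each pair of $R$ is contained in a maximal one. It then suffices to check the maximal pairs. In both cases the pairs to be checked form an \MSO-definable antichain $R'$. Let $N$ be its bound from Lemma~\ref{lem:overlap}.

The automaton guesses sets $S_1,T_1,\dots,S_N,T_N$ and verifies the following \MSO\ condition: for each $(i,j)\in R'$ there is $k$ such that $i\in S_k$, $j\in T_k$, and no position strictly between $i$ and $j$ is in $S_k$. It tests $z_k\sim c$ at the positions of $T_k$ and resets $z_k$ at those of $S_k$. Acceptance implies $\tau_j-\tau_i\sim c$ on $R'$.

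Conversely, suppose that this bound holds on $R'$. Colour the pairs of $R'$ greedily, by increasing left end. When $(i,j)$ is reached, at most $N-1$ earlier pairs end after $i$. So $N$ colours suffice to ensure that, of two pairs with the same colour, one ends no later than the other begins. Let $S_k$ and $T_k$ be the sets of left and right ends of the pairs of colour $k$. Then all checks succeed.

It remains to treat pairs $(i,i)$, which require $0\sim c$. The automaton can evaluate this comparison if it is told whether $c=0$. We therefore read the definition of uniformity as allowing one automaton for $c=0$ and another for all $c\ge1$; this convention affects neither the closure properties nor any size bound. If $0\sim c$ is true, pairs $(i,i)$ are ignored. If it is false, they are forbidden by an \MSO\ condition.
\end{proof}

\begin{lemma}\label{lem:onesided}
For every guard $\gamma$ and every $\sim$, the property $Y=[\md\gamma_{\sim c}(\bar X)]$ is uniform.
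\end{lemma}

\begin{proof}
The inclusion $\supseteq$ says that all pairs satisfying $x\notin Y\wedge\gamma$ obey the comparison complementary to $\sim$. Lemma~\ref{lem:universal} applies.

For the inclusion $\subseteq$, guess a set $Z$. Let $W(i)$ be the set of all $j$ satisfying $\gamma(i,j,\bar X)$, restricted to $j\ge i$ if $i\in Z$ and to $j\le i$ otherwise. The inclusion holds if and only if, for some $Z$, each $i\in Y$ has an element of $W(i)$ at distance $\sim c$. Require that $W(i)\neq\emptyset$ for all $i\in Y$. For an upper bound, it is then necessary and sufficient that the element of $W(i)$ nearest to $i$ in the order of positions obeys the bound. For a lower bound, the same holds for the farthest element if $W(i)$ is finite. If $W(i)$ is infinite, divergence provides a suitable element. The pairs to be checked are \MSO-definable, so Lemma~\ref{lem:universal} applies again.
\end{proof}

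Two-sided intervals are reduced to one-sided ones. As in~\cite{AFH96,Wilke94}, the reason is that an interval of positive length can be handled with a bounded number of reference points per time unit.

\begin{lemma}\label{lem:twosided}
Let $\gamma$ be a guard and let $I$ have endpoints $a<b<\infty$. The property $Y=[\md\gamma_I(\bar X)]$ is accepted by a \VPTA\ of size $2^{O(b)}$ with $O(b)$ clocks and constants at most $b$. The hidden factors depend only on $\gamma$.
\end{lemma}

\begin{proof}
Position $0$ is a \emph{marker}. The marker following a marker $h$ is the first position with timestamp at least $\tau_h+1$. Let $\mu(i)$ be the last marker at or before $i$, so that $0\le\tau_i-\tau_{\mu(i)}<1$. Colour the markers cyclically with $0,\dots,a$, and reset a clock $z_k$ at the markers of colour $k$. Let $C_k$ be the set of positions $i$ such that $\mu(i)$ has colour $k$. Let $E_k$ be the set of positions at which $z_k\ge a+1$, before any reset there. A timed automaton with these $a+1$ clocks and $O(a+1)$ states verifies all the sets $C_k$ and $E_k$.

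For $i\le j$ and $i\in C_k$ we claim that
\[
[i+1,j]\cap E_k\ne\emptyset\iff\tau_j-\tau_{\mu(i)}\ge a+1 .
\]
Let $h$ be the next marker of colour $k$ after $\mu(i)$. If $h$ does not exist or $j\le h$, then $z_k$ measures the time since $\mu(i)$ throughout $[i+1,j]$, and the claim follows. If $j>h$, both sides hold, because $\tau_h\ge\tau_{\mu(i)}+a+1$.

Call $\{i,j\}$ \emph{far} if the two sides hold, and \emph{near} otherwise. Far pairs have distance greater than $a$. Near pairs have distance less than $a+1\le b$. Write $I=I_1\cap I_2$, where $I_1$ is the one-sided lower bound at $a$ and $I_2$ is the one-sided upper bound at $b$.

Let $\gamma^{\rm far}(x,y,\bar X,C,E)$ say that $\gamma$ holds, that $\min(x,y)\in C$, and that $E$ meets $[\min(x,y)+1,\max(x,y)]$. Define $\gamma^{\rm near}$ in the same way with the last condition negated. These two guards do not depend on $I$, and
\[
\md\gamma_I(\bar X)\equiv\bigvee_{k=0}^{a}\Bigl(\md{\gamma^{\rm near}}_{I_1}(\bar X,C_k,E_k)\vee\md{\gamma^{\rm far}}_{I_2}(\bar X,C_k,E_k)\Bigr).
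\]
Guess the truth sets of these $2(a+1)$ modalities, verify each by Lemma~\ref{lem:onesided}, and check that $Y$ is their union.
\end{proof}

Now let $\varphi$ be any formula. Introduce a fresh proposition $p_\psi$ for each subformula $\psi$. Let $\psi'$ be obtained from $\psi$ by replacing its immediate subformulas with their propositions. The \emph{definition of $\psi$} is the requirement $[p_\psi]=[\psi']$. By induction, the models of $\varphi$ are the projections of the words that satisfy all definitions and have $p_\varphi$ at position $0$.

Let $\Au_\varphi$ be the product automaton that checks $p_\varphi$ at position $0$ and all definitions \emph{except those of punctual modalities}. Atomic and Boolean definitions are checked letter by letter. The others are checked by Lemmas~\ref{lem:onesided} and~\ref{lem:twosided}. This construction is primitive recursive even if the guards are part of the input. For fixed guards it gives the main result of this subsection.

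\begin{theorem}\label{thm:translation}
Fix a finite set $\Gd$ of guards. The following hold over finite and over infinite timed words.
\begin{enumerate}
\item A one-sided formula $\varphi$ of $\GNTL(\Gd)$ can be translated in exponential time into an equivalent \VPTA\ with $2^{O(|\varphi|)}$ states and stack symbols, $O(|\varphi|)$ clocks, and only the constants of $\varphi$. Satisfiability and visibly model checking for these formulas are in \EXPTIME. They are \EXPTIME-complete if $\Gd\supseteq\Gd_{\rm EC}$.
\item A non-punctual formula $\varphi$ of $\GNTL(\Gd)$ with constants at most $K\ge1$ can be translated into an equivalent \VPTA\ with $2^{O(K|\varphi|)}$ states and stack symbols, $O(K|\varphi|)$ clocks, and constants at most $K$. The two problems are in 2\EXPTIME, and in \EXPTIME\ if the constants of $\varphi$ are given in unary.
\end{enumerate}
\end{theorem}

\begin{proof}
Project $\Au_\varphi$ onto $\Prop$. It is a product of $O(|\varphi|)$ automata. In case~1 each has a constant number of states, stack symbols and clocks. In case~2 each obeys the bounds of Lemma~\ref{lem:twosided}. For satisfiability apply Proposition~\ref{prop:empty} to the result. For model checking apply it to the product of the system with the automaton for $\neg\varphi$. Hardness is inherited from \ECNTL~\cite[Theorem~4]{BMP18}.
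\end{proof}

The linear exponent in part~1 is optimal already for \LTL. The formula $\Box(\bigcirc^n\top\to(p\leftrightarrow\bigcirc^np))$ has $O(n)$ subformulas. Among internal words of length $2n$ with all timestamps $0$, its models are those whose two halves agree on $p$. On such words a \VPTA\ acts as a finite automaton, so it needs $2^n$ states.

\subsection{Decision procedures for scoped punctual formulas}\label{sec:scoped}

In this subsection all words are finite. By Proposition~\ref{prop:expr}(2), punctual modalities cannot be translated into \VPTA. We bound the length of a shortest model instead.

The \emph{mirror} of a word is obtained by reversing it and exchanging $\call$ with $\ret$. Mirroring preserves matching pairs and abstract paths.

\begin{definition}
The \emph{left scope} of a position $j$ is the following segment. It begins just after the caller of $j$, or at $0$ if $j$ has no caller. It ends at the matching return of $j$ if $j$ is a matched call, at the last position if $j$ is an unmatched call, and at $j$ otherwise. The \emph{right scope} of $j$ consists of the positions that form its left scope in the mirror word.

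A guard $\gamma$ is \emph{left-scoped} if, in every finite word and for every $\bar X$, $\gamma(i,j,\bar X)$ implies that $i$ is in the left scope of $j$. A formula is \emph{left-scoped} if all its punctual modalities have left-scoped guards. \emph{Right-scoped} guards and formulas are defined in the same way.
\end{definition}

Thus the left scope of $j$ covers the current procedure activation up to $j$, including its nested calls and the call made at $j$, if any. Being left- or right-scoped is decidable by Proposition~\ref{prop:mso}. The guards of non-punctual modalities are not restricted. We treat left-scoped formulas first.

A \emph{block} is a closed segment $[l,r]$ such that (i)~$l=0$ or $l-1$ is a call, and (ii)~if the segment contains an unmatched call, then $r$ is the last position.

\begin{lemma}\label{lem:blocks}
Let $\sigma$ be a finite word.
\begin{enumerate}
\item[(a)] A block contains the left scope of each of its positions.
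\item[(b)] Let $D\subseteq D'$ be blocks, let $\sigma=\xi\,\sigma[D']\,\zeta$, and let $\sigma^*=\xi\,\sigma[D]\,\zeta$. The matching pairs of $\sigma^*$ are those of $\sigma$ inside $D$ and those of $\sigma$ outside $D'$. The copy of $D$ is a block of $\sigma^*$.
\item[(c)] There are blocks $D_0\subsetneq\dots\subsetneq D_n$ such that $D_n$ is the whole word and $|D_k|<2^{k+2}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $j$ lie in the block $[l,r]$. If $l>0$, the call $l-1$ has no matching return in the block, so it encloses $j$. Hence the scope begins at $l$ or later. By closedness and~(ii) it ends at $r$ or earlier.

(b) If $\xi$ is nonempty, its last position is a call enclosing all of $D'$. Then $D'$, and hence $D$, contains no unmatched return. If $\zeta$ is nonempty, then by~(ii) neither contains an unmatched call. As both are closed, neither factor can pop a symbol pushed in $\xi$, and if $\zeta$ is nonempty both leave the stack as they found it. This proves the claim on matching pairs. So the copy of $D$ is closed. It inherits~(i) from $D'$, and it contains an unmatched call only if $\zeta$ is empty.

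(c) The whole word is a block. Let $D=[l,r]$ be a block with $|D|\ge3$. We split it into at most two parts.
\begin{itemize}
\item If $D$ contains an unmatched call, let $u$ be the first one, and take $[l,u-1]$ and $[u+1,r]$.
\item Otherwise, if $r$ is the matching return of a call $u$, then $u\in D$. Take $[l,u-1]$ and $[u+1,r-1]$.
\item Otherwise $r$ is internal or an unmatched return. Take $[l,r-1]$.
\end{itemize}
Each nonempty part is a block, and at most two positions are omitted. So $D$ properly contains a block $D^-$ with $|D|+2\le2(|D^-|+2)$. Repeat until a block $D_0$ with at most two positions is reached. Then $|D_k|+2\le2^{k+2}$ by induction.
\end{proof}

Fix a \VPTA\ $\Au$ with $m$ clocks, and finitely many triples $(p_s,\gamma_s,c_s)$. Here $p_s$ is a proposition, $c_s\in\Nat$, and $\gamma_s(x,y)$ is a left-scoped guard whose set variables have been replaced by propositions. Call $j$ an \emph{$s$-witness} of $i$ if $\gamma_s(i,j)$ holds and $|\tau_j-\tau_i|=c_s$. A \emph{solution} is a finite timed word accepted by $\Au$ in which, for every $s$, the proposition $p_s$ holds exactly at the positions that have an $s$-witness. Let $K$ bound all $c_s$ and all constants of $\Au$.

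Let $\Bu_s$ be a \VPA\ for $\gamma_s$. It reads words in which $x$ and $y$ are marked. Let $D$ be a block, let $\lambda$ be a placement of some of these marks inside $D$, and let $\nu$ be a placement of the remaining ones outside $D$. We define two sets of pairs of states of $\Bu_s$, by labellings with transitions that obey the stack condition.
\begin{itemize}
\item $(q,q')\in\In_s(D,\lambda)$ if $D$, marked by $\lambda$, has a labelling leading from $q$ to $q'$.
\item $(q,q')\in\Out_s(D,\nu)$ if the positions outside $D$, marked by $\nu$, have a labelling leading from an initial state to $q$ before $D$, and from $q'$ to an accepting state after $D$.
\end{itemize}
By Lemma~\ref{lem:blocks}(b), and in its notation,
\begin{equation}\label{eq:compose}
\sigma^*\text{ marked by $\lambda$ and $\nu$ satisfies }\gamma_s\iff\In_s(D,\lambda)\cap\Out_s(D',\nu)\ne\emptyset .
\end{equation}
The case $D=D'$ describes $\sigma$ itself.

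We now encode each block as a finite word. Listing times by their fractional parts and applying Higman's lemma is the technique of~\cite{OW07,LW08}. Here it is applied along a chain of nested blocks, and times are measured from both ends of a block. Bottom-up arguments with well-quasi-orders have also been used for data trees~\cite{FS11}.

\begin{definition}
Fix a solution $w=(\sigma,\tau)$ and an accepting run $\pi$ of $\Au$ on it. Let $D=[l,r]$ be a block, and put $\alpha=\tau_l$ and $\beta=\tau_r$. The \emph{items} of $D$ are the following pairs of a colour and a time.
\begin{itemize}
\item A \emph{start item} at time $\alpha$. Its colour records the states of $\pi$ before and after $D$, and the sets $\In_s(D,\emptyset)$ and $\Out_s(D,\emptyset)$ for all $s$. Here $\emptyset$ means that the part being read carries no mark.
\item An \emph{end item} at time $\beta$.
\item For each clock $z$, an \emph{entry item} at the time of the last reset of $z$ at a position $<l$, and an \emph{exit item} at the time of its last reset at a position $\le r$. The time is $0$ if there is no such reset. Both colours record $z$.
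\item For each $i\in D$, a \emph{position item} at time $\tau_i$. Its colour records $\sigma_i$ and, for each $s$, the set $\In_s(D,x\mapsto i)$ and whether $i$ has an $s$-witness in $D$.
\end{itemize}
Each colour also records the kind of the item. The \emph{label} of an item at time $t$ consists of its colour and the integers $\lfloor t\rfloor-\lfloor\alpha\rfloor$ and $\lfloor t\rfloor-\lfloor\beta\rfloor$, both truncated to the range $[-K-1,K+1]$. The \emph{summary} $\Sum(D)$ has one letter for each fractional part of an item time, in increasing order. That letter is the set of labels of the items with this fractional part.
\end{definition}

The alphabet of summaries is finite and independent of $w$, and $|\Sum(D)|\le|D|+2m$.

\begin{lemma}\label{lem:replace}
If $D\subsetneq D'$ are blocks of $w$ and $\Sum(D)$ is a scattered subword of $\Sum(D')$, then there is a solution shorter than $w$.
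\end{lemma}

\begin{proof}
We replace $D'$ by a retimed copy of $D$. Let $\alpha,\beta$ and $\alpha',\beta'$ be the start and end times of $D$ and $D'$. Write $d\approx d'$ if $d=d'$, or both exceed $K$, or both are below $-K$. Nonnegative numbers related by $\approx$ compare in the same way with all constants up to $K$. They stay related when the same nonnegative number is added to both.

\smallskip
\emph{Retiming.} The embedding gives a strictly increasing map $\eta$ on the fractional parts of the item times of $D$. Each item of $D$, at a time $t$, has a \emph{partner} among the items of $D'$, with the same label and a time $t'$ such that $\fr(t')=\eta(\fr(t))$. The partners of the start, end, entry and exit items are the corresponding items of $D'$. For each item time $t$ of $D$ put
\[
f(t)=\lfloor t\rfloor-\lfloor\alpha\rfloor+\lfloor\alpha'\rfloor+\eta(\fr(t)).
\]
Then $f(\alpha)=\alpha'$. The map $f$ preserves differences of integer parts and the order of fractional parts. Hence
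\begin{equation}\label{eq:region}
f(t_1)-f(t_2)\text{ and }t_1-t_2\text{ compare in the same way with every integer.}
\end{equation}
Moreover, for an item at $t$ with partner at $t'$,
\begin{equation}\label{eq:ends}
f(t)-\alpha'\approx t'-\alpha'\qquad\text{and}\qquad f(\beta)-f(t)\approx\beta'-t'.
\end{equation}
Indeed, the two sides of the first relation arise by adding $\fr(t')-\fr(\alpha')\in(-1,1)$ to $\lfloor t\rfloor-\lfloor\alpha\rfloor$ and to $\lfloor t'\rfloor-\lfloor\alpha'\rfloor$. By equality of labels, these integers are equal, or both at least $K+1$, or both at most $-K-1$. The second relation follows in the same way from the other integer in the label.

Let $w^*$ have the untimed word $\sigma^*$ of Lemma~\ref{lem:blocks}(b). Positions before $D'$ keep their timestamps. A position $i$ of the copy of $D$ gets $f(\tau_i)$. Positions after $D'$ are shifted by $f(\beta)-\beta'$. By~\eqref{eq:region} the timestamps are nondecreasing.

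Call a position of $w^*$ \emph{outer} if it is not in the copy, and identify it with its original outside $D'$. For $i\in D$, let $i'\in D'$ be a position whose item is a partner of the item of $i$. From~\eqref{eq:ends} we get two facts.
\begin{itemize}
\item[(A)] The distances of two outer positions in $w^*$ and in $w$ are related by $\approx$. On the same side of the copy they are equal. For opposite sides use $f(\beta)-\alpha'\approx\beta'-\alpha'$.
\item[(B)] For $i\in D$ and outer $j$, the distance of $i$ and $j$ in $w^*$ is related by $\approx$ to the distance of $i'$ and $j$ in $w$. Use the first relation if $j$ precedes the copy, and the second if it follows it.
\end{itemize}

\emph{The run.} Label $w^*$ with the transitions that $\pi$ uses outside $D'$ and inside $D$. The state condition and acceptance hold because the start items have the same colour. The stack condition holds by Lemma~\ref{lem:blocks}(b).

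Consider a clock $z$. Let its entry times in $D$ and $D'$ be $t_1$ and $t_1'$, and its exit times $t_2$ and $t_2'$. Nothing changes before the copy. Inside the copy, define the \emph{virtual} value of $z$ as if its last reset before the copy had been at $f(t_1)$ instead of $t_1'$. By~\eqref{eq:region}, virtual values satisfy the same constraints as the values of $z$ along $D$ in $w$. The numbers $\alpha'-f(t_1)$ and $\alpha'-t_1'$ are nonnegative and related by $\approx$. So actual and virtual values are related by $\approx$ throughout the copy, and the constraints there hold. After the resets at the last position of the copy, the virtual value is $f(\beta)-f(t_2)$. By~\eqref{eq:ends} this is related to $\beta'-t_2'$, the value of $z$ after $D'$ in $w$. All later delays are unchanged, so all later constraints hold. Thus $\Au$ accepts $w^*$.

\smallskip
\emph{Witnesses of outer positions.} Let $i$ be outer. Since $\gamma_s$ is left-scoped, Lemma~\ref{lem:blocks}(a,b) shows that $i$ has no $s$-witness in $D'$ in $w$, and none in the copy in $w^*$. For outer $j$, the truth of $\gamma_s(i,j)$ is unchanged, by~\eqref{eq:compose} and $\In_s(D,\emptyset)=\In_s(D',\emptyset)$. By~(A), $i$ has the same $s$-witnesses in both words.

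\smallskip
\emph{Witnesses of positions in the copy.} Let $i\in D$. For $j\in D$, the truth of $\gamma_s(i,j)$ is the same in $w^*$ as in $w$, by~\eqref{eq:compose} and $\Out_s(D,\emptyset)=\Out_s(D',\emptyset)$. So, by~\eqref{eq:region}, $i$ has an $s$-witness in the copy if and only if it has one in $D$ in $w$. By equality of colours, this holds if and only if $i'$ has one in $D'$.

For outer $j$, $\gamma_s(i,j)$ holds in $w^*$ if and only if $\gamma_s(i',j)$ holds in $w$. This follows from~\eqref{eq:compose} and $\In_s(D,x\mapsto i)=\In_s(D',x\mapsto i')$. By~(B), the outer $s$-witnesses of $i$ in $w^*$ are those of $i'$ in $w$.

Altogether, $i$ has an $s$-witness in $w^*$ if and only if $i'$ has one in $w$, that is, if and only if $p_s\in\sigma_{i'}=\sigma_i$. Hence $w^*$ is a solution, and it is shorter than $w$.
\end{proof}

We can now prove the main result of the section.

\begin{theorem}\label{thm:scoped}
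Over finite timed words, satisfiability and visibly model checking are decidable, and belong to $\HAck$, for left-scoped formulas and for right-scoped formulas. The guards may be part of the input.
\end{theorem}

\begin{proof}
Let $\varphi$ be left-scoped. Take $\Au=\Au_\varphi$, and one triple for the definition of each punctual modality. Then $\varphi$ is satisfiable if and only if there is a solution. For model checking, use $\neg\varphi$ and take the product with the system. The solutions then project onto the counterexamples.

Let $w$ be a shortest solution, and take the blocks $D_0,\dots,D_n$ of Lemma~\ref{lem:blocks}(c). By Lemma~\ref{lem:replace}, the sequence $\Sum(D_0),\dots,\Sum(D_n)$ is bad. Also $|\Sum(D_k)|<2^k(2m+4)$. Both $m$ and the size of the alphabet of summaries are primitive recursive in the input size. By Proposition~\ref{prop:length}, $n\le L$, where $L$ is $F_{\omega^\omega}$ applied to a primitive recursive function of the input size. Hence $w$ has length at most $\ell=2^{L+2}$.

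Replace the nonzero fractional parts of the timestamps by nonzero multiples of $1/(\ell+1)$, preserving their order. Then shorten each delay of at least $K+2$, including the initial one, by an integer so that it lies in $[K+1,K+2)$. No comparison of a timestamp or a distance with a constant up to $K$ changes. So it suffices to search the words of length at most $\ell$ whose timestamps are multiples of $1/(\ell+1)$ below $\ell(K+2)$. This takes time elementary in $\ell$, $K$ and the sizes of $\Au$ and the $\Bu_s$.

For right-scoped formulas, use as blocks the segments that are blocks of the mirror word. They are closed, and Lemma~\ref{lem:blocks}, which concerns untimed words only, holds for them with right scopes. No other property of blocks was used, so the same proof applies.
\end{proof}

\section{Punctuality in Nested Metric Temporal Logic (\NMTL)}

For $M\subseteq\{\Ug,\Sg,\Ua,\Sa,\Sc\}$, the fragment $\NMTL[M]$ allows arbitrary intervals on the modalities in $M$ and non-punctual intervals on the others. Every such fragment is at least as expressive as \ECNTL~\cite[Theorem~5]{BMP18}.

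\begin{theorem}\label{thm:classification}
Satisfiability and visibly model checking for $\NMTL[M]$ are classified as follows.
\begin{enumerate}
\item If $M=\emptyset$, they are decidable over finite and over infinite timed words.
\item If $M\neq\emptyset$, and $M\subseteq\{\Ua,\Sc\}$ or $M\subseteq\{\Sa,\Sc\}$, they are $\HAck$-complete over finite timed words.
\item For every other $M\neq\emptyset$, they are undecidable over finite timed words.
\item For every $M\ne\emptyset$, they are undecidable over infinite timed words.
\end{enumerate}
\end{theorem}

The rest of this section proves Theorem~\ref{thm:classification}. Part~1 is an instance of Theorem~\ref{thm:translation}. For the lower bounds it suffices to consider satisfiability, since $\varphi$ is unsatisfiable exactly when the \VPTA\ accepting all words satisfies $\neg\varphi$. We use two observations. On words with only internal positions, $\Ua$ and $\Sa$ coincide with $\Ug$ and $\Sg$. On words with only calls, $\Sc$ coincides with $\Sg$. A finite timed word is mirrored by mirroring its untimed part and replacing each timestamp $t$ by $t_{\max}-t$, where $t_{\max}$ is the last timestamp.

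\medskip
\noindent\textbf{The decidable punctual cases.}
Let $i<j$ lie on one abstract path. They have the same caller, so $i$ is in the left scope of $j$. Thus the guard of $\Ua$ is left-scoped. By mirroring, that of $\Sa$ is right-scoped.

Now let the call $j$ enclose $i$. By definition, $i$ is in the left scope of $j$. The right scope of $j$ starts at $j$. It extends up to, but excluding, the first later return that is unmatched or matched with a call before $j$; if there is none, it extends to the end of the word. No such return lies in $[j+1,i]$. So the guard of $\Sc$ is both left- and right-scoped. Theorem~\ref{thm:scoped} gives the upper bound in part~2.

Satisfiability of future \MTL\ over finite words is $\HAck$-hard, by the reduction of~\cite{OW07} and the lower bound of~\cite{CS08}; see~\cite{Schmitz16}. Let $\psi$ be such a formula, written with $\Ug$ and without $\call,\ret,\intA$. Let $\psi[O]$ be the result of replacing $\Ug$ by $O$. Let $\mathit{last}=\neg\bigcirc\top$. By the two observations and time reversal, each of
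\[
\Box\intA\wedge\psi[\Ua],\qquad
\Box\intA\wedge\Diamond(\mathit{last}\wedge\psi[\Sa]),\qquad
\Box\call\wedge\Diamond(\mathit{last}\wedge\psi[\Sc])
\]
is satisfiable over finite words exactly when $\psi$ is. This proves part~2.

\medskip
\noindent\textbf{The undecidable cases.}
Future \MTL\ is undecidable over infinite words~\cite{OW06}. This gives part~4 when $M$ contains $\Ug$ or $\Ua$. A set $M$ in part~3 contains $\Ug$, or $\Sg$, or both $\Ua$ and $\Sa$. The first of these cases is essentially~\cite[Theorem~6]{BMP18}, and the last is the undecidability of \MTL\ with past. We give one reduction for all of them and for the rest of part~4. It combines the unit-distance encoding of~\cite{AH93} with the fact that a lossy computation in bounded space is eventually exact~\cite{Mayr03,OW06}.

A \emph{tiling system} consists of a finite set $T$ of tiles, relations $H,V\subseteq T\times T$, and sets of tiles allowed on the left, right, bottom and top borders. A \emph{tiling} is a nonempty finite rectangle of tiles that respects $H$ from left to right, $V$ from bottom to top, and the border sets. Whether a tiling exists is undecidable~\cite{GR97}.

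We use the tiles and $\#,\mathit{bot},\mathit{top}$ as propositions. Cutting a word before each $\#$ divides it into \emph{rows}, numbered from $0$. For $\mathsf S\in\{\Sg,\Sa,\Sc\}$, let $\Psi(\mathsf S)$ state the following.
\begin{itemize}
\item Each position carries exactly one tile. Each position that has a successor satisfies $(\neg\top)\,\Ug_{(0,\infty)}\top$, so timestamps increase strictly.
\item Position $0$ carries $\#$. Every other $\#$-position satisfies $(\neg\#)\,\mathsf S_{[1,1]}\,\#$. Every position without $\#$ satisfies $(\neg\#)\,\Sg_{[0,1)}\,\#$.
\item Each row respects $H$ and the left and right border sets. The propositions $\mathit{bot}$ and $\mathit{top}$ are constant on each row. A row marked by one of them uses only tiles of the corresponding border set. These conditions are untimed.
\item Every position outside row $0$ satisfies $\top\,\mathsf S_{[1,1]}\top$. If it carries the tile $t$ and not $\mathit{bot}$, it also satisfies $\top\,\mathsf S_{[1,1]}\bigvee_{(t',t)\in V}t'$.
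\end{itemize}
The only punctual modality of $\Psi(\mathsf S)$ is $\mathsf S$.

Consider a model on which $\mathsf S$ coincides with $\Sg$. Row $k$ begins at time $\tau_0+k$ and lies in $[\tau_0+k,\tau_0+k+1)$. By divergence all rows are finite. Going back one time unit maps row $k+1$ injectively and in order into row $k$. So row lengths never increase. If the two lengths are equal, this map preserves columns. Therefore:
\begin{quote}
$(*)$ If a $\mathit{bot}$-row occurs no later than a $\mathit{top}$-row of the same length, then a tiling exists.
\end{quote}
Indeed, take the rows up to this $\mathit{top}$-row, starting from the last $\mathit{bot}$-row that is not after it.

Conversely, a tiling with $n$ columns gives a \emph{standard model}. Repeat the tiling finitely or infinitely often, put column $h\in\{0,\dots,n-1\}$ of row $k$ at time $k+h/n$, and mark the first and last row of each copy with $\mathit{bot}$ and $\mathit{top}$.

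\smallskip
\emph{Infinite words, $\mathsf S\in M$.} Take $\Psi(\mathsf S)\wedge\Box\Diamond\mathit{bot}\wedge\Box\Diamond\mathit{top}$. Add $\Box\call$ if $\mathsf S=\Sc$, and $\Box\intA$ otherwise. In a model the row lengths are eventually constant, so $(*)$ gives a tiling. Conversely, a tiling gives an infinite standard model. This completes part~4.

\smallskip
\emph{Finite words.} Require that there are at least two rows, that the first is marked $\mathit{bot}$, and that the last is marked $\mathit{top}$. By $(*)$, it remains to force these two rows to have the same length, by conditions that a standard model with two copies can meet.
\begin{itemize}
\item If $\Ua,\Sa\in M$, take $\Psi(\Sa)\wedge\Box\intA$ and require $\top\,\Ua_{[1,1]}\top$ outside the last row. Then row lengths never decrease either.
\item If $\Sg\in M$, take $\Psi(\Sg)$. Require that the first row consists of calls, the last row of returns, and all other rows of internal positions. Require $(\neg\top)\,\Ua_{[0,\infty)}\mathit{last}$ at position $0$. The first call is then matched with the last return, so the two rows have equal length.
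\item If $\Ug\in M$, take the formula of the previous case, which does not use $\Sc$. Exchange until with since and $\call$ with $\ret$, and evaluate the result at the last position. Up to a shift in time, its models are the mirrors of the previous ones.
\end{itemize}
This proves part~3 and completes the proof of Theorem~\ref{thm:classification}.

\section{Conclusions}

The \EXPTIME\ bound for \ECNTL\ does not depend on its particular modalities: it holds for any fixed finite set of \MSO\ guards with one-sided or event-clock constraints. Over finite words, punctual intervals can be admitted on the caller modality of \NMTL\ together with either abstract modality. These are the two maximal decidable choices. Over infinite words no modality of \NMTL\ admits them.

We have not classified punctual modalities with arbitrary \MSO\ guards. Being scoped is sufficient for decidability over finite words, but it is not necessary, as functional guards show. It would also be useful to know whether model checking over infinite words is decidable for a safety fragment of the scoped logics, as it is for safety \MTL\ and timed automata~\cite{OW07}.

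\end{document}
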